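# A Short Proof of the Convex Hull Theorem for a Bounded Product of Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_2$ be the part of the surface $x_3=x_1x_2$ that lies in a box in the nonnegative orthant. A theorem of Belotti, Miller and Namazifar says that, once the bounds have been tightened, the convex hull of $M_2$ is described by the McCormick inequalities, the bounds on $x_3$ and the lifted tangent inequalities. We give a short, self-contained proof, which allows zero lower bounds.

The McCormick tetrahedron, cut off by the bounds on $x_3$, can have vertices outside $M_2$ on only one of its original edges. Linear programming duality at that edge leaves a one-parameter family of inequalities to check. Each of them follows by interpolation from two inequalities of the description.

*Keywords:* Global optimization, bilinear terms, convex hulls, McCormick inequalities, lifted tangent inequalities

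## 1 Motivation

The subject of this note is the compact set

$$M_2=\{x\in\mathbb R^3:\ x_3=x_1x_2,\ \ \ell_i\le x_i\le u_i,\ i=1,2,3\},$$

where $0\le \ell_i<u_i$ for each $i$. We keep the standing assumptions of Belotti, Miller and Namazifar [4, Sections 1 and 2.2]:

$$\ell_1\ell_2\le \ell_3\le\min\{\ell_1u_2,\,u_1\ell_2\},\qquad \max\{\ell_1u_2,\,u_1\ell_2\}\le u_3\le u_1u_2. \tag{1}$$

These are obtained by tightening the bounds, and they cannot simply be dropped (Section 3). The bound $\ell_3$ is called *trivial* if it equals $\ell_1\ell_2$, and $u_3$ is trivial if it equals $u_1u_2$.

Branch-and-bound solvers meet $M_2$ whenever they replace a product by a new variable with bounds of its own. A linear description of $\operatorname{conv}(M_2)$ tells them which cuts are available for that term.

When both bounds on $x_3$ are trivial, the four inequalities of McCormick [6] suffice [1]. For the general case, Belotti, Miller and Namazifar introduced the lifted tangent inequalities and stated that these complete the description [4, Theorem 2.1]. The proof is omitted there; see also their later account [5].

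Nguyen, Richard and Tawarmalani [7] obtain the hull for a wider class of monomials. They convexify a packing set and a covering set separately, each by lifting and projection, and intersect the results. Anstreicher, Burer and Park [2] take the theorem of [4] as given and derive second-order cone descriptions, whose form depends on which of six regions contains $(\ell_1,\ell_2)$. Santana and Dey [8] give a disjunctive conic representation, with extra variables, for any quadratic equation over a polytope.

The proof below uses one algebraic identity, one derivative, linear programming duality and the separation theorem. It needs no formula for a lifting coefficient and no division into packing and covering sets. Nor does it enumerate the sign patterns of an objective or the regions for the bounds.

Some ingredients come from earlier work. Identity (2) is the usual source of the McCormick inequalities. Making a plane touch both extreme level curves is the construction of [4], also explained in [2]. Lemma 2.2 is in essence a concavity statement about a value function, and concavity plays a similar role in [7] and, without the box, in [3]. What we add is the reduction in Lemma 2.1, the rescaling proof of Lemma 2.2 and the interpolation in Lemma 2.3. We know the arguments of [5,7] only through abstracts and the summary in [2]. No result of any of these papers is used in the proof.

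## 2 Linear description of $\operatorname{conv}(M_2)$

Write $B=[\ell_1,u_1]\times[\ell_2,u_2]$, and let $D$ be the diagonal of $B$ joining $p=(\ell_1,u_2)$ to $q=(u_1,\ell_2)$. Note that $0\notin D$. For $w\in\mathbb R^2$, and $x$ in $\mathbb R^2$ or $\mathbb R^3$, put $g_w(x)=w_2x_1+w_1x_2$. Then

$$g_w(x)=w_1w_2+x_1x_2-(x_1-w_1)(x_2-w_2). \tag{2}$$

### 2.1 The McCormick inequalities

When $w$ is a corner of $B$, the last product in (2) does not change sign on $B$. This gives the McCormick inequalities, which are therefore valid for $M_2$:

$$g_w(x)\le w_1w_2+x_3\qquad\text{for } w=(\ell_1,\ell_2),\ (u_1,u_2), \tag{3}$$

$$g_w(x)\ge w_1w_2+x_3\qquad\text{for } w=p,\ q. \tag{4}$$

Consider the four points $(y_1,y_2,y_1y_2)$ with $y$ a corner of $B$. By (2), the inequality for $w$ is strict at the point over the corner opposite $w$, and tight at the other three. Hence (3) and (4) define the tetrahedron $T$ with these four vertices. Let

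$$P=\{x\in T:\ \ell_3\le x_3\le u_3\}.$$

We first narrow down the objectives for which the relaxation $P\supseteq M_2$ can fail to be exact.

**Lemma 2.1** *Let $c\in\mathbb R^3$. Either $cx$ attains its minimum over $P$ at a point of $M_2$, or $cx=\tau g_w(x)+c_3x_3$ identically, for some $\tau\ge0$ and $w\in D$.*

**Proof.** Let $v$ be a minimizing vertex of $P$, and suppose $v\notin M_2$, so that $v_3\ne v_1v_2$. At most one bound on $x_3$ is tight at $v$, so $v$ lies on an edge of $T$.

The four edges over the sides of $B$ lie on the surface $x_3=x_1x_2$, so they do not contain $v$. By (1), the edge over $D$ has both ends in $M_2\subseteq P$, so it does not contain the vertex $v$ either. Thus $v$ is in the relative interior of the sixth edge, which joins $(\ell_1,\ell_2,\ell_1\ell_2)$ to $(u_1,u_2,u_1u_2)$.

Both inequalities (3) are strict there. By linear programming duality, $c$ is a nonnegative combination of the inward normals of (4) and of the bounds on $x_3$. Hence $c_1x_1+c_2x_2=\mu g_p(x)+\nu g_q(x)$ with $\mu,\nu\ge0$. Since $g_w$ is linear in $w$, it remains only to write $\mu p+\nu q=\tau w$ with $\tau=\mu+\nu$ and $w\in D$. $\square$

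### 2.2 The lifted tangent inequalities

For $z\in\{\ell_3,u_3\}$, define

$$A_z=\{y\in B:\ y_1y_2=z\},\qquad h_w(z)=\min\{g_w(y):\ y\in A_z\}.$$

The set $A_z$ is nonempty and compact. For $z>0$ it is a connected arc of a hyperbola, possibly a single point. Let $s_w$ be the affine function of one variable that agrees with $h_w$ at $\ell_3$ and $u_3$, and consider the linear inequality

$$I(w):\qquad g_w(x)\ge s_w(x_3).$$

Multiplying $w$ by a positive number only rescales $I(w)$.

The *lifted tangent inequalities* of the bound $z$ are the inequalities $I(w)$ with $w\in A_z\setminus\{0\}$. At level $x_3=z$, such an inequality is the tangent inequality to $x_1x_2=z$ at $w$. Its coefficient of $x_3$ is the one that makes it support the other level curve within $B$.

To match this with the formulas in [4], note that along the hyperbola $y_1y_2=z>0$,

$$\frac{d}{dy_1}\,g_w(y_1,z/y_1)=\frac{w_2y_1-w_1y_2}{y_1}. \tag{5}$$

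So for $w>0$ the minimum $h_w(z)$ is attained where the ray from the origin through $w$ meets $A_z$, or at an end of $A_z$ if the ray misses it. For $\ell_3>0$ and $w\in A_{\ell_3}$, we get $h_w(\ell_3)=2\ell_3$, and $I(w)$ reads

$$w_2(x_1-w_1)+w_1(x_2-w_2)+a(x_3-\ell_3)\ge0,\qquad a=\frac{2\ell_3-h_w(u_3)}{u_3-\ell_3}.$$

Put $\alpha=\sqrt{u_3/\ell_3}$. If $\alpha w\in B$, then $h_w(u_3)=2\alpha\ell_3$, which gives formula (9) of [4]. Otherwise the plane passes through an end of $A_{u_3}$, as prescribed there. Exchanging the two levels gives the inequalities that [4] lifts from $A_{u_3}$.

Validity can be proved for all of these at once.

**Lemma 2.2** *For every $w\in B\setminus\{0\}$,*

$$s_w(z)\le w_1w_2+z\qquad\text{for }\ell_3\le z\le u_3, \tag{6}$$

*and $I(w)$ is valid for $M_2$.*

**Proof.** The broken line from $(\ell_1,\ell_2)$ through $w$ to $(u_1,u_2)$ meets both $A_{\ell_3}$ and $A_{u_3}$, by continuity. Its points $y$ satisfy $(y_1-w_1)(y_2-w_2)\ge0$. So (2) gives (6) at $z=\ell_3$ and $z=u_3$, and hence between them.

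Now let $x\in M_2$. If $x_3=\ell_3$, then $I(w)$ holds by the definition of $h_w$. We may therefore assume $x_3>\ell_3$, so that $x_1,x_2>0$.

If $w$ is strictly below $(x_1,x_2)$ in both coordinates, or strictly above it in both, slide $w$ along its ray until a coordinate first agrees with that of $x$. This only rescales $I(w)$. The new point is still in $B$, because it lies coordinatewise between the old one and $(x_1,x_2)$. We may thus assume $(x_1-w_1)(x_2-w_2)\le0$. Then (2) and (6) give

$$g_w(x)\ge w_1w_2+x_3\ge s_w(x_3).\qquad\square$$

Lemma 2.1 calls for every direction $w\in D$, and some of these rays may miss both arcs. The next lemma shows that they contribute nothing new.

**Lemma 2.3** *If $x\in P$ satisfies the lifted tangent inequalities of the nontrivial bounds, then $x$ satisfies $I(w)$ for every $w\in D$.*

**Proof.** Let $E\subseteq D$ consist of $p$, $q$ and the points whose ray meets $A_z$ for some nontrivial bound $z$. This set is closed, since the arcs are compact. The point $x$ satisfies $I(w)$ for every $w\in E$: for $p$ and $q$ by (4) and (6), and for the other points by rescaling.

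Each remaining $w$ lies in an open segment $J\subseteq D\setminus E$ with both ends in $E$. We claim that, for each $z\in\{\ell_3,u_3\}$, a single point of $A_z$ minimizes $g_w$ over $A_z$ for all $w$ in the closure $\bar J$.

If $z$ is trivial, take the corresponding corner: $(\ell_1,\ell_2)$ minimizes $g_w$ over all of $B$, and $(u_1,u_2)$ is the only point at its level. If $z$ is nontrivial, then $z>0$, and $w_2y_1-w_1y_2$ has no zero for $(w,y)$ in the connected set $J\times A_z$. Its sign is therefore constant, and by (5) the same end of $A_z$ is a minimizer for all $w\in\bar J$.

It follows that $g_w(x)-s_w(x_3)$ is an affine function of $w$ on $\bar J$. It is nonnegative at both ends, hence throughout. $\square$

The three lemmas give Theorem 2.1 of [4].

**Theorem 2.4** *Let $0\le\ell_i<u_i$ for $i=1,2,3$, and assume (1). Then $\operatorname{conv}(M_2)$ is the set of points satisfying the McCormick inequalities (3) and (4), the bounds $\ell_3\le x_3\le u_3$, and the lifted tangent inequalities. The lifted tangent inequalities of a trivial bound may be omitted.*

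**Proof.** All the listed inequalities are valid for $M_2$, by Section 2.1 and Lemma 2.2.

Conversely, let $x\in P$ satisfy the lifted tangent inequalities of the nontrivial bounds. Let $c\in\mathbb R^3$ and $m=\min\{cv:\ v\in M_2\}$. Since $\operatorname{conv}(M_2)$ is compact, by the separation theorem it suffices to show that $cx\ge m$.

This is immediate in the first alternative of Lemma 2.1. In the second, Lemma 2.3 gives

$$cx=\tau g_w(x)+c_3x_3\ \ge\ \tau s_w(x_3)+c_3x_3 .$$

For $z\in\{\ell_3,u_3\}$, let $y\in A_z$ attain $h_w(z)$. Then $\tau s_w(z)+c_3z$ is the objective value of $(y_1,y_2,z)\in M_2$, so it is at least $m$. The right-hand side above is affine in $x_3$, so it is at least $m$ on all of $[\ell_3,u_3]$. $\square$

## 3 Results for untightened bounds and for quotients

Suppose that, in place of (1), we know only that $\ell_1\ell_2\le\ell_3<u_3\le u_1u_2$. Replace each bound by the minimum or maximum of its variable over $M_2$. This does not change $M_2$. No interval shrinks to a point, because some interior point of $B$ has its product strictly between $\ell_3$ and $u_3$.

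The new bounds satisfy (1). The outer inequalities hold because $\ell_3$ and $u_3$ are attained. A point of $M_2$ with $x_1=\ell_1$ shows that $\ell_3\le\ell_1u_2$, and a point with $x_2=u_2$ shows that $\ell_1u_2\le u_3$. The argument for $u_1\ell_2$ is symmetric. So Theorem 2.4 applies, with the inequalities written for the new bounds.

The tightening cannot be skipped. Take $B=[1,2]\times[1,4]$, $\ell_3=3$ and $u_3=8$. The point $x=(\tfrac32,\tfrac52,3)$ is the midpoint of $(1,4,4)$ and $(2,1,2)$, so it lies in $P$. It satisfies $I(w)$ for all $w\ge0$, because $(\tfrac32,2)\in A_3$. Since $x_3=\ell_3$, membership in $\operatorname{conv}(M_2)$ would force $(x_1,x_2)\in\operatorname{conv}(A_3)$. But $3y_1+2y_2\le9$ on $A_3$, while $3x_1+2x_2=\tfrac{19}2$.

Finally, if $\ell_2>0$, the quotient set $Q_2$ of [4], defined by $x_1=x_3/x_2$ and the same bounds, equals $M_2$. After tightening, Theorem 2.4 describes its convex hull too. We make no claim for products of three or more variables, since Lemma 2.1 relies on $T$ being a tetrahedron.
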